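# Confidence Intervals for Debiased Smoothed Quantile Regression: A Short Proof from One Maximal Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

Yan, Wang and Zhang (2023) obtained a Bahadur representation and a Berry–Esseen bound for the debiased $\ell_1$-penalized smoothed quantile regression ($\ell_1$-SQR) estimator. We give a short proof of both. The smoothed loss and its second derivative are Lipschitz functions of the same linear index, so one maximal inequality both locates the penalized estimator and controls the Hessian around it. A two-term identity then yields the representation. No error bound for the penalized estimator is imported, and the kernel is never differentiated. The bounds are slightly sharper than the original ones and hold under weaker kernel and sparsity conditions. The coverage bound is stated with a normalization of the loading vector that the original proof uses tacitly, and an example shows that it is false without one.

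**Keywords:** quantile regression, convolution smoothing, debiasing, Bahadur representation, contraction principle

## 1. Introduction

Convolving the check loss with a kernel makes quantile regression smooth and keeps it convex (Fernandes et al., 2021; He et al., 2023). Tan et al. (2022) analyzed the $\ell_1$-penalized version through local restricted strong convexity. Yan et al. (2023) debiased this estimator in the manner of van de Geer et al. (2014), inverting the Hessian by the CLIME program of Cai et al. (2011). Their main results are a Bahadur representation (their Theorem 4) and the resulting coverage bound (their Theorem 5).

Their proof starts from the estimation theorem of Tan et al. (2022). It expands the kernel to second order and bounds the terms one at a time. It then treats three Bahadur remainders and introduces an auxiliary density estimate to bound the variance from below.

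Later work on this loss retains a twice differentiable kernel and a tolerance with an $h^{-3}$ term, where $h$ is the bandwidth. This includes Chang et al. (2026), who study a decorrelated score estimator under sub-exponential designs, and Weng et al. (2026), who study streaming data. Cai et al. (2024) consider rank regression with a bandwidth bounded away from zero.

The expansion becomes unnecessary if the Hessian is centered first. Its mean inherits the Lipschitz constant of the error density, which does not involve $h$. Its fluctuation carries a factor $\sqrt{\log p/n}$, which makes the crude Lipschitz constant $h^{-2}$ of the scaled kernel affordable. The inequality that bounds this fluctuation also applies to the loss itself, where it gives the estimation rate.

This paper makes three contributions.

1. We prove both results, including the estimation rate on which they rest, from one maximal inequality and the classical Berry–Esseen theorem. The proof needs no restricted strong convexity, kernel expansion, separate concentration bound for the score, or density estimate.
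2. We drop the condition $s\lesssim\sqrt{\log(p\vee n)}$, require only a Lipschitz kernel, and allow a smaller CLIME tolerance.
3. We show that the coverage bound requires a normalization missing from its original statement.

The individual tools are known. Combining contraction with convexity for a penalized Lipschitz loss follows van de Geer (2008); see also Belloni and Chernozhukov (2011). He et al. (2023) use contraction for the smoothed loss. Theorem 3 is the argument of Cai et al. (2011). Bounding the score at the penalized estimator by the Karush–Kuhn–Tucker (KKT) conditions follows Janková and van de Geer (2016). The simplification lies in how these tools are combined.

Section 2 defines the estimator, Section 3 states the results, and Section 4 concludes. Appendix A contains the proofs and Appendix B the example.

**Notation:** For a matrix $A$, let $\|A\|_\infty=\max_{j,l}|A_{jl}|$ and $\|A\|_{L_1}=\max_j\sum_l|A_{jl}|$. Then $\|AB\|_\infty$ is at most $\|A\|_{L_1}\|B\|_\infty$ and at most $\|A\|_\infty\|B^\top\|_{L_1}$. We write $\mathbb B_1(r)$ for the $\ell_1$-ball of radius $r$, $\mathbb P_n$ for the sample mean, and $\|Z\|_{(q)}=(\mathbb E|Z|^q)^{1/q}$. Throughout, $p\ge2$, $1\le s\le p$ and $L=\log(p\vee n)$. The constants $c,C$, and those in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $\tau$ and the fixed constants in the assumptions and tuning conditions. They do not depend on $n,p,s,h,r,c_{n,p}$ or $\beta^*$.

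## 2. Background and problem setup

### 2.1 The smoothed loss

We observe $n$ independent copies of $(y,x)\in\mathbb R\times\mathbb R^p$, where $y=x^\top\beta^*+\varepsilon$ and $\mathbb P(\varepsilon\le0\mid x)=\tau\in(0,1)$. Let $\rho_\tau(u)=u(\tau-\mathbb I\{u<0\})$. For a kernel $K$, put $K_h(u)=K(u/h)/h$ and $\ell_h=\rho_\tau*K_h$. This loss is convex and 1-Lipschitz, with
$$\psi(u):=\ell_h'(u)=\tau-\int_{-\infty}^{-u/h}K(t)\,dt,\qquad \ell_h''=K_h .$$
The empirical risk $\widehat Q(\beta)=\mathbb P_n\ell_h(y-x^\top\beta)$ has negative gradient and Hessian
$$S(\beta)=\mathbb P_n\{\psi(y-x^\top\beta)x\},\qquad H(\beta)=\mathbb P_n\{K_h(y-x^\top\beta)xx^\top\}.$$
Write $J=\mathbb EH(\beta^*)$, $\Sigma=\mathbb Exx^\top$ and $\widehat\Sigma=\mathbb P_nxx^\top$.

### 2.2 Debiasing the $\ell_1$-SQR estimator

Let $\widehat\beta$ minimize $\widehat Q(\beta)+\lambda\|\beta\|_1$, and put $\widehat\delta=\widehat\beta-\beta^*$ and $\widehat H=H(\widehat\beta)$. Let $\widehat W$ solve
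$$\min_W\sum_{j,l}|W_{jl}|\quad\text{subject to}\quad\|W\widehat H-I\|_\infty\le\gamma. \tag{1}$$
One may symmetrize the solution by keeping whichever of $\widehat W_{jl},\widehat W_{lj}$ is smaller in absolute value. Our results cover both versions. The debiased estimator is
$$\widetilde\beta=\widehat\beta+\widehat WS(\widehat\beta).$$
For a loading vector $\alpha$, define
$$\widehat\sigma_\alpha^2=\tau(1-\tau)\,\alpha^\top\widehat W\widehat\Sigma\widehat W^\top\alpha,\qquad T_\alpha=\sqrt n\,\alpha^\top(\widetilde\beta-\beta^*)/\widehat\sigma_\alpha,$$
with $T_\alpha=0$ if $\widehat\sigma_\alpha=0$. The confidence interval $\widehat\Delta_n$ has endpoints $\alpha^\top\widetilde\beta\pm z_{1-\varrho/2}\widehat\sigma_\alpha/\sqrt n$, where $z_{1-\varrho/2}=\Phi^{-1}(1-\varrho/2)$.

## 3. Statistical analysis

### 3.1 The Hessian and the CLIME estimator $\widehat W$

The following conditions are among those used for Theorems 4 and 5 of Yan et al. (2023). In particular, those theorems concern the exactly sparse case of their Assumption 5.

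**Assumption 1** *$K$ is a symmetric, bounded, Lipschitz probability density with a finite second moment.*

**Assumption 2** *Almost surely, the conditional density $f(\cdot\mid x)$ of $\varepsilon$ is $l_0$-Lipschitz, is bounded by $\bar f$, and satisfies $f(0\mid x)\ge\underline f>0$.*

**Assumption 3** *The eigenvalues of $\Sigma$ lie in $[\Lambda_{\min},\Lambda_{\max}]\subset(0,\infty)$, and $\mathbb P(|u^\top\Sigma^{-1/2}x|\ge\sigma t)\le2e^{-t^2/2}$ for all unit vectors $u$ and all $t\ge0$.*

**Assumption 4** *$\beta^*$ has at most $s$ nonzero entries.*

**Assumption 5** *$\Omega=J^{-1}$ satisfies $\|\Omega\|_{L_1}\le M$ and has at most $c_{n,p}$ nonzero entries in each row.*

With $\nu=\sqrt{s\log p/n}$, we use the original tuning:
$$\nu\lesssim h\lesssim\nu^{1/2},\qquad \lambda=C_\lambda\sqrt{\log p/n},\qquad \nu\le c_0. \tag{2}$$
Here $C_\lambda\ge2$ is a sufficiently large constant, and $c_0$ is then sufficiently small. Yan et al. (2023) inherit the last requirement from the bandwidth condition of their Theorem 1. It makes $h$ small and makes $n$ and $L$ large. Define
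$$\eta=L\Big(\frac\nu h+\frac{\nu^2}{h^2}\Big),\qquad \gamma_*=\frac{s^2L^2\log p}{nh^3}.$$
Under (2),
$$\eta\asymp\frac{L\nu}h\lesssim\frac{L\nu^2}{h^3}=\frac{\gamma_*}{sL}. \tag{3}$$
The tolerance of Yan et al. (2023) is $\gamma_*$ plus five terms. Since $\log p\lesssim nh$, each of these is $O(\sqrt s\,\eta)$. Their choice is therefore $\gamma\asymp\gamma_*$.

All the concentration we need comes from the next lemma.

**Lemma 1** *Let Assumption 3 hold and $\log p\le m\le L$. Suppose that, for every $u$, $|\varphi(u,0)|\le a$ and $\varphi(u,\cdot)$ is $b$-Lipschitz. Take either $g(x)=1$ and $L_g=1$, or $g(x)=x_jx_l$ and $L_g=L$. For each $R>0$, with probability at least $1-e^{-4m}$,*
$$\sup_{\|\delta\|_1\le R}\big|(\mathbb P_n-\mathbb E)\{g(x)\varphi(\varepsilon,x^\top\delta)\}\big|\le CL_g(a+bR)\sqrt{m/n},$$
*where $C$ depends only on $\sigma$ and $\Lambda_{\max}$.*

Applying it to $\ell_h$ and to $\ell_h''$ gives the following.

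**Theorem 2** *Under Assumptions 1–4 and (2), there is an event $\mathcal E$ of probability at least $1-3p^{-2}$ on which*
$$\|\widehat\delta\|_1\lesssim s\lambda,\qquad \sup_{0\le t\le1}\|H(\beta^*+t\widehat\delta)-J\|_\infty\le C_1\eta,\qquad\|\widehat\Sigma-\Sigma\|_\infty\lesssim\eta .$$

The passage to $\widehat W$ is deterministic.

**Theorem 3** *Under Assumption 5, if $\gamma\ge M\|\widehat H-J\|_\infty$, then (1) is feasible, $\|\widehat W\|_{L_1}\le M$ and $\|\widehat W-\Omega\|_{L_1}\le4Mc_{n,p}\gamma$.*

### 3.2 Bahadur representation

**Theorem 4** *Let Assumptions 1–5 and (2) hold, and let $\gamma\ge MC_1\eta$. Put $B=(c_{n,p}\gamma+s\eta)\sqrt{\log p}$. With probability at least $1-3p^{-2}$,*
$$\sup_{\alpha\in\mathbb B_1(r)}\Big|\sqrt n\,\alpha^\top(\widetilde\beta-\beta^*)-\frac1{\sqrt n}\,\alpha^\top J^{-1}\sum_{i=1}^n\psi(\varepsilon_i)x_i\Big|\lesssim rB. \tag{4}$$
*The choice $\gamma\asymp\gamma_*$ is admissible and gives*
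$$rB\lesssim\frac{rc_{n,p}s^2(\log p)^{3/2}L^2}{nh^3}.$$

**Remark 1** Theorem 4 of Yan et al. (2023) has $L^{5/2}$ in place of $L^2$ and probability $1-5/p$. It also assumes $s\lesssim\sqrt L$ and a bounded $K''$.

### 3.3 Confidence intervals

**Theorem 5** *Under the conditions of Theorem 4, uniformly over $s$-sparse $\beta^*$ and over $\alpha\ne0$ with $\|\alpha\|_1\le r\|\alpha\|_2$,*
$$\sup_t|\mathbb P(T_\alpha\le t)-\Phi(t)|\lesssim rB+r^2c_{n,p}\gamma+\sqrt n\,h^2+p^{-2}. \tag{5}$$
*If $\gamma\asymp\gamma_*$, then*
$$\sup_t|\mathbb P(T_\alpha\le t)-\Phi(t)|\lesssim\frac{rc_{n,p}s^2L^2\log p\,\big(r+\sqrt{\log p}\big)}{nh^3}+h^2\sqrt{nL}. \tag{6}$$
*The same bounds hold for $|\mathbb P(\alpha^\top\beta^*\in\widehat\Delta_n)-(1-\varrho)|$.*

**Remark 2** The error in Theorem 5 of Yan et al. (2023) is larger than (6): it has $\sqrt{L\log p}$ in place of $\sqrt{\log p}$, and a factor $r$ on the last term.

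That theorem is printed for all $\alpha\in\mathbb B_1(r)$, but its proof replaces $\|\alpha\|_2^2$ by $1$ in a lower bound (their display (A.29)). It thus treats $\alpha\in\mathbb B_1(r)$ with $\|\alpha\|_2\ge1$, and all such vectors are covered above. Without a normalization the statement fails at $\alpha=0$, where the coverage is one. Appendix B shows that it can fail for nonzero $\alpha$ too.

**Remark 3** The smaller tolerance $\gamma\asymp\eta$ removes the need for $nh^3\to\infty$. Suppose $r,s,c_{n,p}$ are bounded and $n\le p\le n^{O(1)}$. Then $h=n^{-1/3}$ makes (5) of order $n^{-1/6}$ up to logarithms, whereas the best order in the original bound is $n^{-1/10}$.

## 4. Discussion

The maximal inequality sees only the size and the Lipschitz constant of a function of $x^\top\delta$. The specific form of the quantile loss enters through the conditional means in (A.2) and (A.3) below. The same proof may therefore be useful for other convolution-smoothed losses. We have not optimized the dependence on $h$: Lemma 1 ignores that $K_h(\varepsilon)$ has variance of order $h^{-1}$, and a longer argument could exploit this.

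## Appendix A. Proof of Main Results

We use four textbook facts. Let $\zeta_i$ be independent random signs, independent of the data, and let $q\ge1$.

* **Symmetrization** (van der Vaart and Wellner, 1996, Lemma 2.3.1). For a class of integrable functions $F$ of one observation,
$$\big\|\sup_F|(\mathbb P_n-\mathbb E)F|\big\|_{(q)}\le2\big\|\sup_F|\mathbb P_n\zeta F|\big\|_{(q)}.$$
* **Contraction** (Ledoux and Talagrand, 1991, Theorem 4.12). If $\mathcal T\subset\mathbb R^n$ is bounded and each $\phi_i$ is $b$-Lipschitz with $\phi_i(0)=0$, then
$$\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\zeta_i\phi_i(t_i)\Big|\Big\|_{(q)}\le2b\Big\|\sup_{t\in\mathcal T}\Big|\sum_i\zeta_it_i\Big|\Big\|_{(q)}.$$
* **Sub-Gaussian moments** (Vershynin, 2018, Propositions 2.5.2 and 2.6.1). Assumption 3 gives $\|u^\top x\|_{(q)}\lesssim\sqrt q\,\|u\|_2$. An average of $n$ independent centered variables with bounded sub-Gaussian norms has $\|\cdot\|_{(q)}\lesssim\sqrt{q/n}$.
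* **Berry–Esseen** (Feller, 1971, Section XVI.5). The distribution function of the standardized sum of $n$ independent copies of $\xi$ is uniformly within $3\mathbb E|\xi-\mathbb E\xi|^3/\{\sqrt n(\operatorname{Var}\xi)^{3/2}\}$ of $\Phi$.

**Conventions.** Write $(k,m)=(s,\log p)$, so that $\nu=\sqrt{km/n}$ and $\mu:=C_\lambda\sqrt{m/n}$ equals $\lambda$. The last paragraph of this appendix reuses the proofs with a second pair $(k,m)$. To permit this, we use only that $\log p\le m\le L$, that $\nu$ is small, that $h^2\lesssim\nu$, and that
$$\lambda(\|\beta^*+\delta\|_1-\|\beta^*\|_1)\ge\mu(\|\delta\|_1-2\sqrt k\,\|\delta\|_2)\quad\text{for all }\delta. \tag{A.1}$$
For the present pair, (A.1) holds because its left side is at least $\lambda(\|\delta\|_1-2\|\delta_{\operatorname{supp}\beta^*}\|_1)$.

**Conditional means.** The function
$$f_h(v\mid x):=\mathbb E\{K_h(\varepsilon-v)\mid x\}=\int f(v+hu\mid x)K(u)\,du \tag{A.2}$$
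is $l_0$-Lipschitz in $v$, and $\underline f/2\le f_h(0\mid x)\le\bar f$ because $h$ is small. Hence the eigenvalues of $J$ are of order one. Moreover,
$$\mathbb E\{\psi(\varepsilon)\mid x\}=O(h^2),\qquad\mathbb E\{\psi(\varepsilon)^2\mid x\}=\tau(1-\tau)+O(h). \tag{A.3}$$
To see this, take an independent $V$ with density $K$, so that $\psi(u)=\tau-\mathbb P(u+hV\le0)$. The first claim follows from $\mathbb EV=0$ and
$$\mathbb P(\varepsilon\le-hV\mid x,V)=\tau-hVf(0\mid x)+O(h^2V^2).$$
For the second, $\psi_0=\tau-\mathbb I\{\varepsilon\le0\}$ has conditional second moment $\tau(1-\tau)$. Both $\psi$ and $\psi_0$ are bounded by one, and $\mathbb E\{|\psi(\varepsilon)-\psi_0|\mid x\}\le\mathbb P(|\varepsilon|\le h|V|\mid x)\lesssim h$.

**Proof of Lemma 1.** Let $Z$ be the supremum, $q=4m$ and $G=\max_i|g(x_i)|$. Symmetrize, and split $\varphi$ into its value at $v=0$ and its increment. Given the data, the maps
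$$t\mapsto g(x_i)\varphi(\varepsilon_i,0)\,t,\qquad t\mapsto g(x_i)\{\varphi(\varepsilon_i,t)-\varphi(\varepsilon_i,0)\}$$
vanish at zero and have Lipschitz constants at most $aG$ and $bG$. Contraction, with $t_i=1$ and $t_i=x_i^\top\delta$ respectively, followed by Cauchy–Schwarz gives
$$\|Z\|_{(q)}\le4\|G\|_{(2q)}\Big(a\|\mathbb P_n\zeta\|_{(2q)}+bR\,\big\|\max_j|\mathbb P_n\zeta x_j|\big\|_{(2q)}\Big).$$
Each average on the right has norm $O(\sqrt{m/n})$, and the maximum costs a factor $p^{1/(2q)}\le e$. If $g=1$, then $G=1$. Otherwise,
$$\|G\|_{(2q)}\le\|G\|_{(8L)}\le n^{1/(8L)}\|x_jx_l\|_{(8L)}\lesssim L.$$
Finally, $\mathbb P(Z>e\|Z\|_{(q)})\le e^{-q}$ by Markov's inequality. ∎

**Proof of Theorem 2.** Put $N(\delta)=\|\delta\|_1+\sqrt k\,\|\delta\|_2$ and $R=Ak\mu$, where the constant $A$ is chosen below.

*The loss.* Let $D(\delta)=\widehat Q(\beta^*+\delta)-\widehat Q(\beta^*)$. Apply Lemma 1 with $g=1$ and $\varphi(u,v)=\ell_h(u-v)-\ell_h(u)$, so that $a=0$ and $b=1$. Since $C_\lambda$ is large, it gives $|D-\mathbb ED|\le\mu R/2$ on $\mathbb B_1(R)$.

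The function $v\mapsto\mathbb E\{\varphi(\varepsilon,v)\mid x\}$ vanishes at zero and has derivative $O(h^2)$ there, by (A.3). Its second derivative is $f_h(v\mid x)\ge\underline f/2-l_0|v|$. Therefore, when $\|\delta\|_2$ is below a small constant,
$$\mathbb ED(\delta)\ge\tfrac14\underline f\,\mathbb E(x^\top\delta)^2-\tfrac16l_0\,\mathbb E|x^\top\delta|^3-Ch^2\,\mathbb E|x^\top\delta|\ge c\|\delta\|_2^2-Ch^2\|\delta\|_2 .$$
If $N(\delta)=R$, then $\|\delta\|_2\le AC_\lambda\nu$ is small. Using (A.1) and $h^2\lesssim\sqrt k\,\mu$, we obtain for all such $\delta$
$$D(\delta)+\lambda(\|\beta^*+\delta\|_1-\|\beta^*\|_1)\ge\frac{\mu R}2+c\|\delta\|_2^2-C\sqrt k\,\mu\|\delta\|_2\ge\Big(\frac A2-\frac{C^2}{4c}\Big)k\mu^2 .$$
The constants $c,C$ do not depend on $A$, so we fix $A$ to make this positive. The left side is convex in $\delta$, zero at $0$ and nonpositive at $\widehat\delta$. Thus the segment from $0$ to $\widehat\delta$ cannot meet $\{N=R\}$, and $N(\widehat\delta)<R$.

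*The Hessian.* Apply Lemma 1 with $g=x_jx_l$ and $\varphi(u,v)=K_h(u-v)$, so that $a\lesssim h^{-1}$ and $b\lesssim h^{-2}$. Since $R\sqrt{m/n}\asymp\nu^2$, it gives
$$\sup_{\|\delta\|_1\le R}\|H(\beta^*+\delta)-\mathbb EH(\beta^*+\delta)\|_\infty\lesssim L\Big(\frac1h+\frac R{h^2}\Big)\sqrt{\frac mn}\lesssim\eta .$$
For $N(\delta)\le R$, the Lipschitz property of (A.2) and Hölder's inequality give
$$\|\mathbb EH(\beta^*+\delta)-J\|_\infty\le l_0\max_{j,l}\mathbb E|x_jx_l\,x^\top\delta|\lesssim\|\delta\|_2\lesssim\nu\lesssim\eta .$$
These two bounds cover every $\delta=t\widehat\delta$ with $0\le t\le1$. Taking $\varphi=1$ in Lemma 1 bounds $\|\widehat\Sigma-\Sigma\|_\infty$. The total failure probability is at most $(1+2p^2)e^{-4m}\le3e^{-2m}$. ∎

**Proof of Theorem 3.** We have $\|\Omega\widehat H-I\|_\infty\le M\|\widehat H-J\|_\infty\le\gamma$, so $\Omega$ is feasible. Program (1) separates over rows. Hence the rows $\widehat w_j$ of its solution and $\omega_j$ of $\Omega$ satisfy $\|\widehat w_j\|_1\le\|\omega_j\|_1\le M$. The identity
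$$\widehat W-\Omega=(\widehat W\widehat H-I)\Omega-\widehat W(\Omega\widehat H-I)^\top$$
gives $\|\widehat W-\Omega\|_\infty\le2M\gamma$. Symmetrizing $\widehat W$ preserves both facts, because it enlarges no entry in absolute value and $\Omega$ is symmetric.

Since $\|\widehat w_j\|_1\le\|\omega_j\|_1$, the $\ell_1$-norm of $\widehat w_j-\omega_j$ off the support of $\omega_j$ is at most its $\ell_1$-norm on that support. The latter is at most $2Mc_{n,p}\gamma$. ∎

**Proof of Theorem 4.** Let $\bar H=\int_0^1H(\beta^*+t\widehat\delta)\,dt$. Then $S(\widehat\beta)=S(\beta^*)-\bar H\widehat\delta$, and so
$$\widetilde\beta-\beta^*-\Omega S(\beta^*)=(\widehat W-\Omega)S(\widehat\beta)+\Omega(J-\bar H)\widehat\delta .$$
The KKT conditions give $\|S(\widehat\beta)\|_\infty\le\lambda$. By Theorems 2 and 3, on $\mathcal E$,
$$\sqrt n\,\|\widetilde\beta-\beta^*-\Omega S(\beta^*)\|_\infty\lesssim c_{n,p}\gamma\sqrt{\log p}+k\sqrt m\,\eta=B. \tag{A.4}$$
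Hölder's inequality gives (4). The claims for $\gamma\asymp\gamma_*$ follow from (3), since $L$ is large. ∎

**Proof of Theorem 5.** Rescale so that $\|\alpha\|_2=1$ and $\|\alpha\|_1\le r$. Let $u=\Omega\alpha$, so that $\|u\|_2\asymp1$, and let $\xi_i=\psi(\varepsilon_i)u^\top x_i$. By (A.3),
$$|\mathbb E\xi_1|\lesssim h^2,\qquad\sigma_\alpha^2:=\operatorname{Var}\xi_1=\tau(1-\tau)u^\top\Sigma u+O(h)\asymp1,\qquad\mathbb E|\xi_1|^3\lesssim1 .$$
The distribution function of $Z=\sum_i(\xi_i-\mathbb E\xi_i)/(\sqrt n\,\sigma_\alpha)$ is therefore within $O(n^{-1/2})$ of $\Phi$.

Put $\theta=rB+r^2c_{n,p}\gamma+\sqrt n\,h^2$. Since $\sqrt n\,h\gtrsim1$, we have $n^{-1/2}\lesssim h\lesssim\theta$. We may assume that $\theta$ is small, as otherwise there is nothing to prove. On $\mathcal E$,
$$\|\widehat W\widehat\Sigma\widehat W^\top-\Omega\Sigma\Omega\|_\infty\le M^2\|\widehat\Sigma-\Sigma\|_\infty+2M\|\Sigma\|_\infty\|\widehat W-\Omega\|_{L_1}\lesssim c_{n,p}\gamma .$$
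Together with (A.4), this shows that on $\mathcal E$
$$\widehat\sigma_\alpha=\sigma_\alpha+O(\theta)>0,\qquad\sqrt n\,\alpha^\top(\widetilde\beta-\beta^*)=\sigma_\alpha Z+O(\theta).$$
On $\mathcal E$, the event $\{T_\alpha\le t\}$ thus lies between the two events $\{Z\le t\pm C\theta(1+|t|)\}$. When $C\theta\le1/2$, the mean value theorem gives $|\Phi(t\pm C\theta(1+|t|))-\Phi(t)|\lesssim\theta$ uniformly in $t$. Hence
$$\sup_t|\mathbb P(T_\alpha\le t)-\Phi(t)|\lesssim\theta+e^{-2m}, \tag{A.5}$$
which is (5). On $\mathcal E$, coverage is the event $|T_\alpha|\le z_{1-\varrho/2}$, so it obeys the same bound.

*Removing $p^{-2}$.* Let $\gamma\asymp\gamma_*$. Then (3) and (5) give (6) unless $p^2h^2\sqrt{nL}<1$. In that case take $(k,m)=(p,L)$, with $\nu,\mu,\eta$ redefined accordingly and $B$ as in (A.4). Since $\sqrt n\,h\gtrsim1$, we have $p\lesssim n^{1/4}$, so $\nu$ is still small. It has not decreased, so $h^2\lesssim\nu$. Inequality (A.1) holds because its left side is at least $-\mu\|\delta\|_1$ and $\|\delta\|_1\le\sqrt p\,\|\delta\|_2$. Finally, $\eta\lesssim pL^2/(\sqrt n\,h)$, so
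$$k\sqrt m\,\eta\lesssim p^2h^2\sqrt{nL}\cdot\frac{L^2}{nh^3}\lesssim\gamma_* .$$
Thus $\gamma\ge MC_1\eta$, since $L$ is large, and $B\lesssim c_{n,p}\gamma_*\sqrt{\log p}$. Now (A.5) gives (6), because $e^{-2m}\le n^{-2}\lesssim\theta$. ∎

## Appendix B. A Normalization of $\alpha$ Is Needed

This example supports Remark 2 and is not used in the proofs above. For the general difficulty of inference with dense loadings, see Cai and Guo (2017).

Take $\tau=1/2$, $\beta^*=0$, $s=1$, $p=n^3$, $h=n^{-3/10}$, $\gamma\asymp\gamma_*$ and the Gaussian kernel. Let $\varepsilon\sim N(0,1)$ be independent of $x$. Let the coordinates of $x$ be independent, equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Then $\mathbb Ex=0$, $\Sigma=I$, $J$ is a multiple of $I$, and $x_j^2=1+3x_j/2$. Assumptions 1–5 of Yan et al. (2023) hold, and their coverage error with $r=1$ tends to zero.

**Proposition 6** *For $\alpha=(1/p,\dots,1/p)^\top\in\mathbb B_1(1)$, the coverage of $\widehat\Delta_n$ converges to a limit strictly above $1-\varrho$.*

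**Proof.** We work on events whose probability tends to one. Hoeffding's inequality gives $\|S(0)\|_\infty<\lambda$, so $\widehat\beta=0$. By Theorem 2 and (3), $\|\widehat H-J\|_\infty=o(\gamma)$, and $\gamma\to0$. A feasible $j$th row in (1) therefore has $\ell_1$-norm at least $(1-\gamma)/\widehat H_{jj}$. Equality holds only for that multiple of the $j$th unit vector, which is feasible. Thus $\widehat W=(1-\gamma)\operatorname{diag}(1/\widehat H_{jj})$.

Put $K_i=K_h(\varepsilon_i)$, $b_i=3K_i/(2\sum_lK_l)$ and $D_j=\sum_ib_ix_{ij}\in[-3/4,3]$. Then $\widehat H_{jj}=(1+D_j)\,n^{-1}\sum_iK_i$, so
$$T_\alpha=\frac{2\sum_i\psi(\varepsilon_i)t_i}{\|t\|_2},\qquad t_i=\frac1p\sum_j\frac{x_{ij}}{1+D_j}.$$
By Chebyshev's inequality, $\sum_iK_i$ and $\sum_iK_i^2$ are asymptotic to their means, which have orders $n$ and $n/h$. Hence $\|b\|_2^2\asymp1/(nh)$ and $\max_ib_i\lesssim1/(nh)$.

Condition on the errors. The variable $d=D_j-b_ix_{ij}$ is centered, independent of $x_{ij}$, and has variance at most $\|b\|_2^2$. Averaging first over $x_{ij}$ gives
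$$\mathbb E\frac{x_{ij}}{1+D_j}=-\mathbb E\frac{b_i}{(1+d+2b_i)(1+d-b_i/2)}=-b_i\,\mathbb E\{1-2d+O(d^2+b_i)\}=-b_i\Big\{1+O\Big(\frac1{nh}\Big)\Big\}.$$
Each $t_i$ averages $p$ bounded, conditionally independent terms. Therefore $\|t+b\|_1=O_{\mathbb P}(1/(nh)+n/\sqrt p)=o_{\mathbb P}(\|b\|_2)$, and
$$T_\alpha=-\{1+o_{\mathbb P}(1)\}\frac{\sum_i2\psi(\varepsilon_i)K_i}{(\sum_iK_i^2)^{1/2}}+o_{\mathbb P}(1).$$
The summands are centered by symmetry and are $O(1/h)=o(\sqrt{n/h})$. By Lindeberg's theorem, $T_\alpha$ converges in law to $N(0,\vartheta^2)$, where
$$\vartheta^2=\frac{\int(2\Phi-1)^2K^2}{\int K^2}\in(0,1).$$
The coverage tends to $2\Phi(z_{1-\varrho/2}/\vartheta)-1>1-\varrho$. ∎
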